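# The Limits of Two-Copy Bounds on Mutual Information in the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately mutual information can be bounded from above using the joint density of two conditionally independent copies of the output. We suppose that this density is known to lie within a factor $1\pm\epsilon$ of that of an $n$-dimensional Gaussian channel with Gaussian input and fixed signal-to-noise ratio $s$. The first contribution is a threshold as $n\to\infty$. If $\log(1/\epsilon)=o(n)$, then the bound underlying Reeves's conditional-variance inequalities is optimal up to $o(n)$, although it exceeds the Gaussian mutual information by a positive multiple of $n$. If $\log(1/\epsilon)/n\to\infty$, then the best bound has gap $o(n)$. The second contribution is the exact asymptotic gap for $n=1$. As $\epsilon\to0$, it is $(1+o(1))\,\pi^2s^2/[(1+2s)\log\log(1/\epsilon)]^2$.

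## I. Introduction

Mutual information is often hard to compute in models for which second moments are easy. Suppose that $Y$ has conditional density $f(y|U)$ given $U$ and marginal density $f(y)$. Two conditionally independent copies $Y_1,Y_2$ of $Y$ have the *two-copy density*
$$f_2(y_1,y_2)=\mathbb E[f(y_1|U)f(y_2|U)].$$
The expectation of every quadratic functional of the conditional density is determined by $f_2$.

Reeves [1] bounded $I(U;Y)$ by moments of the variance of the conditional density, and applied such bounds to random projections [2]. Propositions 7–9 of [1] and the usual chi-square bound are all relaxations of
$$I(U;Y)\le J(U;Y):=\int f(y)\log\frac{f_2(y,y)}{f(y)^2}\,dy,\tag{1}$$
which appears in the proof of [1, Proposition 7]. This inequality uses only the marginal and the diagonal of $f_2$. For a Gaussian channel with Gaussian input, its gap is proportional to the dimension.

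Work on exchangeable sequences suggests that the rest of $f_2$ should close this gap. Newman [3] conjectured that an infinite exchangeable sequence with one jointly Gaussian pair is a Gaussian process. Zheng and Zhou [4] proved this, also for vectors, using Hardy's uncertainty principle [5]. See [6, Proposition 4.1] for an earlier argument of this kind and [7] for further rigidity results. An exactly Gaussian $f_2$ therefore determines $I(U;Y)$. The theorem in [4] gives no estimate when $f_2$ is only approximately Gaussian, as it would be in an application.

### A. Overview of results

Fix $s>0$. Let $X\sim\mathcal N(0,sI_n)$ and $W,W'\sim\mathcal N(0,I_n)$ be independent. Let $p(y_1,y_2)$ be the density of $(X+W,X+W')$, with marginal $p(y)$. For $0<\epsilon<1$, call a pair $(U,Y)$ *$\epsilon$-admissible* if
$$(1-\epsilon)\,p(y_1,y_2)\le f_2(y_1,y_2)\le(1+\epsilon)\,p(y_1,y_2)\quad\text{almost everywhere}.$$
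The variable $U$ may take values in any measurable space. The best upper bound valid for all such pairs exceeds the Gaussian mutual information by
$$\Delta_n(\epsilon)=\sup_{\epsilon\text{-admissible}}I(U;Y)-\frac n2\log(1+s).$$
The gap of (1) at the Gaussian pair itself is $n\gamma$, where
$$\gamma=\frac{s}{1+2s}-\frac12\log\frac{1+2s}{1+s}>0.$$
We prove three results.

- *Optimality of (1).* For all $n$ and $\epsilon$, we have $\Delta_n(\epsilon)\ge n\gamma-\log(1/\epsilon)$ (Proposition 3). Thus no use of the entire two-copy density, known to relative precision $\epsilon$, improves on (1) by more than $\log(1/\epsilon)$ nats. Since $\gamma\sim s/2$ as $s\to0$, the loss at low signal-to-noise ratio is a factor of two.

- *A threshold in the precision.* As $n\to\infty$, the ratio $\Delta_n(\epsilon)/n$ tends to $\gamma$ if $\log(1/\epsilon)/n\to0$, and to zero if $\log(1/\epsilon)/n\to\infty$ (Proposition 4).

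- *The exact scalar gap.* For $n=1$ (Proposition 5),
$$\Delta_1(\epsilon)\sim\left(\frac{\pi s}{(1+2s)\log\log(1/\epsilon)}\right)^2\qquad(\epsilon\to0).$$
Certifying the mutual information to within $\Delta$ therefore requires precision that is doubly exponential in $\Delta^{-1/2}$.

The idea of combining positivity with Hardy's principle comes from [4], [6]. The comparison of two copies through their sum and difference goes back to Kac and Bernstein, and was used for entropy and Fisher information in [8], [9]. The constant in Proposition 5 comes from a local form of Hardy's principle and a construction that attains it.

Section II gives two inequalities for analytic functions. Section III treats general dimension, and Section IV treats the scalar case. The Appendix constructs the extremal functions.

## II. Inequalities for Analytic Functions

We use two standard facts from potential theory [10]. First, the logarithm of an integral of moduli of holomorphic functions is subharmonic on complex lines. Second, suppose that $u$ is subharmonic on a closed half-disc of radius $r$ with real diameter centered at zero. If $u\le0$ on the diameter and $u\le M$ throughout, where $M\ge0$, then
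$$u(w)\le CM|\operatorname{Im}w|/r\qquad\text{for }|w|\le r/2.\tag{2}$$

### A. A local form of Hardy's principle

**Proposition 1.** *Let $a>0$, $b\in(0,\infty]$, and $c>\pi/(a^{-1}+b^{-1})$. There is a number $\ell_1=\ell_1(a,b,c)$ with the following property. If $u$ is subharmonic on the closed disc $|z|^2\le R$ and satisfies*
$$u(x+iy)\le\min(ax^2,by^2)$$
*there, with $\infty\cdot0=0$, then*
$$u(z)\le\frac{c\,|\operatorname{Im}z^2|}{\log(R/|z|^2)}\qquad\text{for }0<|z|^2\le Re^{-\ell_1}.$$

*Proof.* By symmetry it suffices to treat the first quadrant. Regard $u$ as a function of $w=z^2=re^{i\theta}$, and put $\theta'=\pi-\theta$ and $\ell=\log(R/r)$. The hypothesis gives $u\le br\theta^2/4$ and $u\le ar\theta'^2/4$. By (2), we also have $u\le Car\sin\theta$ for $r\le R/2$.

Let $\theta_0=\pi a/(a+b)$ and $\theta_0'=\pi-\theta_0$. The number $c_0=\pi/(a^{-1}+b^{-1})$ equals $a\theta_0'$, and also equals $b\theta_0$ if $b<\infty$. Choose $c_1\in(c_0,c)$. For a large constant $\ell_0$, consider the region
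$$\Omega=\{\ell>\ell_0,\ \ \theta>2\theta_0/\ell,\ \ \theta'>2\theta_0'/\ell\}.$$
For $q\in\{1,3/2\}$, define the harmonic functions
$$V_q=\operatorname{Im}\frac{w}{(\log(R/w)+i\theta_0)^q}=\frac{r\sin\chi_q}{|\ell-i(\theta-\theta_0)|^q},\qquad \chi_q=\theta+q\arctan\frac{\theta-\theta_0}{\ell}.$$
On $\overline\Omega$ we have $\theta/4\le\chi_q\le(1+q/\ell)\theta$ and $\theta'/4\le\pi-\chi_q\le(1+q/\ell)\theta'$. Hence
$$\tfrac18r\ell^{-q}\sin\theta\le V_q\le(1+q/\ell)\,r\ell^{-q}\sin\theta.\tag{3}$$

On the side $\theta=2\theta_0/\ell$, we have $V_1=(1+O(1/\ell))r\theta_0/\ell^2$ and $u\le c_0r\theta_0/\ell^2$. This includes the case $b=\infty$, where both right-hand sides vanish. The same holds on the other side with $\theta_0'$ in place of $\theta_0$. So $u\le c_1V_1$ on both sides if $\ell_0$ is large. On the arc $\ell=\ell_0$, (3) gives $u\le C_0V_{3/2}$ for some $C_0$ independent of $R$. Also $u(0)\le0$.

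By the maximum principle, $u\le c_1V_1+C_0V_{3/2}$ in $\Omega$. By (3), this is at most $cr\sin\theta/\ell$ for large $\ell$. Finally, if $\theta\le2\theta_0/\ell$, then $u\le c_0r\theta/(2\ell)\le cr\sin\theta/\ell$, and likewise if $\theta'\le2\theta_0'/\ell$. ∎

### B. Nonnegative functions

The next result is a local version of Bernstein's inequality for $\sqrt B$. Its proof is a variant of the interpolation formulas of M. Riesz and Boas [11].

**Proposition 2.** *Let $B$ be a random entire function that is nonnegative on $\mathbb R$. Let $N\ge1$ be an integer, and suppose that $\mathbb E|B(w)|\le Me^{|\operatorname{Im}w|}$ for $|w|\le2\pi(N+1)$. Then, with $0/0=0$ and an absolute constant $C$,*
$$\mathbb E\left[B'(0)^2/B(0)\right]\le M(1+C/N).$$

*Proof.* Given real $\lambda\ne0$, choose $a\in(0,2\pi)$ with $\cot(a/2)=\lambda$, and let
$$K(w)=\cot\frac{w-a}2+\tan\frac w2=\frac{\cos(a/2)}{\sin((w-a)/2)\cos(w/2)}.$$
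This function has residue $2$ at the points $a+2\pi j$ and residue $-2$ at the points $x_j=(2j+1)\pi$. Also $K(0)=-\lambda$ and $K'(0)=-\lambda^2/2$.

One of the circles of radius $2\pi N$ and $2\pi N+\pi/2$ stays at distance at least $\pi/4$ from all the poles. On that circle, $|K(w)|\le Ce^{-|\operatorname{Im}w|}$. Integrate $B(w)K(w)/w^2$ around it and discard the nonnegative residues at $a+2\pi j$. This gives
$$-\lambda B'(0)-\frac{\lambda^2}2B(0)\le2\sum_{|x_j|<2\pi N}\frac{B(x_j)}{x_j^2}+\frac C{N^2}\int|B(w)|e^{-|\operatorname{Im}w|}\,|dw|,$$
where the integral is over both circles. The right-hand side does not depend on $\lambda$, and the supremum of the left-hand side is $B'(0)^2/(2B(0))$. Take expectations and use $\sum_jx_j^{-2}=1/4$. ∎

## III. Bounds in General Dimension

Write $\phi$ for the standard Gaussian density, $L=\log(1/\epsilon)$, and $k=2s/(1+2s)$. Unless stated otherwise, $C$ denotes a constant depending only on $s$. For real $m$ and $z$,
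$$p(m+z,m-z)=p(0,0)\exp\left(-(1-k)\|m\|^2-\|z\|^2\right).\tag{4}$$

For an admissible pair, Lebesgue differentiation and Fatou's lemma give
$$\mathbb Ef(y|U)^2\le(1+\epsilon)p(y,y)\quad\text{for almost every }y.\tag{5}$$
Moreover, $|f(y)/p(y)-1|\le\epsilon$. Since $\log p$ has standard deviation $\sqrt{n/2}$ under $p$, it follows that $|h(Y)-h(X+W)|\le\epsilon(1+\sqrt n)$. Therefore
$$I(U;Y)-\frac n2\log(1+s)=h(W)-h(Y|U)+O(\epsilon\sqrt n).\tag{6}$$

### A. Optimality of the conditional-variance bound

**Proposition 3.** *For all $n\ge1$ and $0<\epsilon<1$,*
$$n\gamma-\log(1/\epsilon)\le\Delta_n(\epsilon)\le n\gamma+\epsilon(1+\sqrt n).$$

*Proof.* Under $p$, the function $\log(p(y,y)/p(y)^2)$ has mean $\frac n2\log(1+s)+n\gamma$ and standard deviation at most $\sqrt{n/2}$. The upper bound follows from (1), (5), and $D(f\|p)\ge0$.

For the lower bound, we thin the Gaussian density at random. Partition $\mathbb R^n$ into cubes of side $a$. For each cube $Q$ and each $x$, set
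$$\tau_Q=\epsilon\inf_{y_1,y_2\in Q}\frac{p(y_1,y_2)}{p(y_1)},\qquad q=\frac{\sup_{y\in Q}\phi(y-x)}{\tau_Q},\qquad M=\lceil\max(q,1/\epsilon)\rceil.$$
Let $T_{x,Q}:Q\to[0,1]$ map the normalized restriction of $\phi(\cdot-x)$ to the uniform distribution. The distribution function of the first coordinate is such a map.

Let $\Theta_{Q,i}$ be independent and uniform on $[0,1]$, independent of $X$. Put $U=(X,\Theta)$, and for $y\in Q$ define
$$f(y|U)=\phi(y-X)\,\xi(y),\qquad \xi(y)=\frac1q\sum_{i=1}^M\mathbf 1\{(T_{X,Q}(y)+\Theta_{Q,i})\bmod1<q/M\}.$$
The factor $\xi$ preserves the mass of every cube, and $\mathbb E[\xi(y)|X]=1$. So $f(\cdot|U)$ is a density, and $(X,Y)$ has the law of $(X,X+W)$.

Given $X$, the values of $\xi$ in different cubes are independent, so $f_2=p$ for such points. Within one cube,
$$1-1/M\le\mathbb E[\xi(y_1)\xi(y_2)|X]\le1+1/q.$$
Since $\mathbb E[\phi(y_1-X)\phi(y_2-X)/q]\le\tau_Qp(y_1)\le\epsilon p(y_1,y_2)$, the pair is $\epsilon$-admissible.

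Finally, $\xi(Y)\ge1/q$ almost surely. With $Q$ the cube containing $Y$,
$$I(U;Y)\ge\mathbb E\log\frac{\tau_Q\,\phi(Y-X)}{p(Y)\sup_{y\in Q}\phi(y-X)}.$$
The logarithms of the Gaussian densities are quadratic. Hence, as $a\to0$, the right-hand side converges to $\mathbb E\log(\epsilon p(Y,Y)/p(Y)^2)$. ∎

### B. The threshold in the precision

**Proposition 4.** *Fix $s>0$, and let $n\to\infty$ with $\epsilon=\epsilon_n\in(0,1)$. Then $\Delta_n(\epsilon)/n\to\gamma$ if $L/n\to0$, and $\Delta_n(\epsilon)/n\to0$ if $L/n\to\infty$.*

*Proof.* The first claim follows from Proposition 3. For the second, note that $\Delta_n\ge0$ and consider any sequence of admissible pairs. We abbreviate $f(\cdot|U)$ to $f_U$.

*Step 1: Analytic approximation.* Let $\rho=s/(1+s)$, and let $H_\alpha$ be the orthonormal Hermite polynomials for $p(y)$. Mehler's formula, valid also for complex arguments, states that
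$$p(y_1,y_2)=p(y_1)p(y_2)\sum_\alpha\rho^{|\alpha|}H_\alpha(y_1)H_\alpha(y_2).$$
By (5), we can write $f_U/p=\sum a_\alpha H_\alpha$ with $\sum\mathbb Ea_\alpha^2\le(1+\epsilon)(1-\rho)^{-n}$. For a real polynomial $v$, admissibility and Cauchy–Schwarz give
$$\left|\iint v(y_1)v(y_2)(f_2-p)\right|\le\epsilon\int v^2p.$$
Thus the matrix $(\mathbb Ea_\alpha a_\beta)$ is within $\epsilon$ of $\operatorname{diag}(\rho^{|\alpha|})$ in operator norm.

Let $d$ be the largest integer with $\rho^d\ge\sqrt\epsilon$, and put $g=p\sum_{|\alpha|\le d}a_\alpha H_\alpha$. Then
$$\mathbb E|g(y)|^2\le2p(y,\bar y)\qquad\text{for all }y\in\mathbb C^n.\tag{7}$$
Since $p\le1$, we also have
$$\mathbb E\|f_U-g\|_2^2\le\sum_{|\alpha|>d}\mathbb Ea_\alpha^2\le(\epsilon+\sqrt\epsilon)(1-\rho)^{-n}+\sum_{|\alpha|>d}\rho^{|\alpha|}\le C^n\epsilon^{1/4}.$$

Let $M=(Y_1+Y_2)/2$, $Z=(Y_1-Y_2)/2$, and $\nu(z)=\pi^{-n/2}e^{-z\cdot z}$. Given $U$, the density of $(M,Z)$ is $F(m,z)\nu(z)$, where
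$$F(m,z)=2^nf_U(m+z)f_U(m-z)/\nu(z).$$
Define $F_0$ in the same way with $g$ in place of $f_U$. It is entire in $z$. By Cauchy–Schwarz, for large $n$ and real $z$ with $\|z\|^2\le L/20$,
$$\mathbb E\int|F-F_0|\,dm\le C^ne^{\|z\|^2}\epsilon^{1/8}\le\epsilon^{1/20}.\tag{8}$$

*Step 2: Growth.* Let $u(z)=\log\left(\frac12\mathbb E\int|F_0(m,z)|\,dm\right)$. By (4) and (7), we have $u(z)\le k\|\operatorname{Re}z\|^2$ on $\mathbb C^n$. By admissibility, (8), and continuity, $u\le0$ on the real ball $\|z\|^2\le L/20$.

Fix $K>1$ and $K_1\ge4K$. Any $z\in\mathbb C^n$ with $\|z\|^2\le Kn$ can be written as $x+\zeta_0e$. Here $x$ is real, $e$ is a real unit vector orthogonal to $x$, and $\|x\|^2+|\zeta_0|^2\le Kn$.

Apply Proposition 1 to $\zeta\mapsto u(x+\zeta e)-kKn$, with $a=k$, $b=\infty$, and $R=L/40$. Since $L/n\to\infty$, we obtain $u(x+\zeta e)\le(kK+o(1))n$ for $|\zeta|^2\le K_1n$. Then (2) gives $u(z)\le C\sqrt{K/K_1}\,(K+o(1))n$. Since $K_1$ is arbitrary, $u\le o(n)$ uniformly on the complex ball $\|z\|^2\le Kn$.

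Let $S(m)$ be the supremum of $|F_0(m,z)|$ over $\|z\|^2\le n$. The sub-mean inequality on balls of radius $(\sqrt K-1)\sqrt n$ in $\mathbb C^n$ yields
$$\mathbb E\int S\,dm\le2(1-K^{-1/2})^{-2n}e^{o(n)}.$$
Since $K$ is arbitrary, $\mathbb E\int S\,dm\le e^{o(n)}$.

*Step 3: Entropy.* Let $\pi_0$ be the density of $M$ under $p$, and put $\Xi=F(M,Z)/(S(M)+\pi_0(M))$. On the event $\{\Xi>2,\ \|Z\|^2\le n\}$ we have $F\le2|F-F_0|$. So (8) gives
$$\mathbb P[\Xi>2]\le\mathbb P[\|Z\|^2>n]+2\epsilon^{1/20}\to0.$$
Furthermore,
$$\Xi\le\frac{f_U(Y_1)}{p(Y_1)}\cdot\frac{f_U(Y_2)}{p(Y_2)}\cdot\frac{p(Y_1)p(Y_2)}{p(Y_1,Y_2)},$$
and each factor has mean at most $C^n$. Hence $\mathbb E\,\Xi^{1/3}\le C^n$ and $\mathbb E(\log_+\Xi)^2\le Cn^2$. Cauchy–Schwarz now gives $\mathbb E\log\Xi\le o(n)$. By Jensen's inequality,
$$h(Z|M,U)\ge-\mathbb E\log\nu(Z)-\mathbb E\log\Xi-\log\mathbb E\int(S+\pi_0)\,dm\ge\frac n2\log(\pi e)-o(n).$$

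The entropy power inequality [8] gives $h(\sqrt2M|U)\ge h(Y|U)$. Since $2h(Y|U)=h(\sqrt2M|U)+h(\sqrt2Z|M,U)$, we conclude that
$$h(Y|U)\ge h(\sqrt2Z|M,U)\ge h(W)-o(n).$$
The claim follows from (6). ∎

## IV. The Exact Gap in One Dimension

Throughout this section, $n=1$ and $\Lambda=\log\log(1/\epsilon)$.

**Proposition 5.** *For every $s>0$,*
$$\lim_{\epsilon\to0}\Lambda^2\Delta_1(\epsilon)=\frac{\pi^2k^2}4=\frac{\pi^2s^2}{(1+2s)^2}.$$

### A. Proof of the upper bound

Consider any sequence of admissible pairs with $\epsilon\to0$. For $0<v<1$, let $Y_v=\sqrt{1-v}\,Y+\sqrt v\,W$, with $W$ independent of $(U,Y)$, and let $f_v$ be its density given $U$. The pair $(U,Y_v)$ is $\epsilon$-admissible for the parameter $(1-v)s$. Write $p_v$ and $k_v$ for the corresponding $p$ and $k$. Set $v_0=\Lambda^{-6}$.

*Step 1: Smoothing has negligible cost.* Let $t^2=v_0/(1-v_0)$. We use [1, Proposition 7] with exponent $1/2$. It states that mutual information is at most an absolute constant times the integral of the standard deviation of the conditional density. Applied conditionally on $U$, it gives
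$$h(Y_{v_0}|U)-h(Y|U)\le I(W;Y+tW|U)\le C\int\sqrt{\mathbb E_U\operatorname{Var}_Wf(y-tW|U)}\,dy.$$
By (5) and admissibility, the expected variance is at most
$$\mathbb E_X\operatorname{Var}_W\phi(y-tW-X)+2\epsilon\,\mathbb E\,\phi(y-tW-X)^2.$$
The Gaussian Poincaré inequality bounds this by $C(t^2+\epsilon)e^{-y^2/C}$. Therefore
$$h(Y_{v_0}|U)-h(Y|U)\le C\Lambda^{-3}.\tag{9}$$

*Step 2: Analytic continuation.* Let $v\ge v_0$. The function $f_v$ is entire, and $|f_v(x+iy)|\le f_v(x)e^{y^2/(2v)}$. Apply the same kernel estimate to the difference $f_2-p$. For $y^2\le vL/2$, this gives
$$\mathbb E|f_v(x+iy)|^2\le p_v(x,x)\left(e^{y^2}+\epsilon e^{y^2/v}\right)\le(1+\sqrt\epsilon)\,p_v(x,x)\,e^{y^2}.$$

For fixed real $m$, define
$$F(z)=e^{z^2}f_v(m+z)f_v(m-z)/p_v(m,m).$$
This function is even and is nonnegative on both axes. Hence $F(z)=B(z^2)$ with $B$ entire and nonnegative on $\mathbb R$. The two estimates above, with (4) and Cauchy–Schwarz, give
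$$\mathbb E|F(x+iy)|\le(1+\sqrt\epsilon)\exp\min\left(k_vx^2,\ \frac{1-v}vy^2\right)\qquad\text{for }x^2+y^2\le vL/2.$$

Observe that $1/k_v+v/(1-v)=1/(k(1-v))$. Fix $v$ and $c>\pi k(1-v)$. For small $\epsilon$ and all $m$, Proposition 1 shows that
$$\mathbb E|B(w)|\le(1+\sqrt\epsilon)\,e^{c|\operatorname{Im}w|/\Lambda}\qquad\text{for }|w|\le\Lambda^3.$$
Using $(a,b)=(k,\infty)$ instead gives the same inequality with $c=4k$, uniformly over $v\in[v_0,1)$. In either case, we may translate, rescale, and apply Proposition 2 with $N=\lfloor\Lambda\rfloor$ to obtain
$$\mathbb E\left[B'(w)^2/B(w)\right]\le(1+o(1))\,c^2/\Lambda^2\qquad\text{for }0\le w\le\Lambda.\tag{10}$$

*Step 3: Fisher information.* Let $\sigma(y)=f_v'(y)/f_v(y)+y$ and $\mathcal I(v)=\mathbb E\operatorname{Var}(\sigma(Y_v)|U)$. Write two conditionally independent copies of $Y_v$ as $M\pm Z$. Since $F'(z)/F(z)=\sigma(m+z)-\sigma(m-z)$,
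$$\mathcal I(v)=\tfrac12\mathbb E\left(\sigma(M+Z)-\sigma(M-Z)\right)^2=\frac12\iint4z^2\,\mathbb E\left[\frac{B'(z^2)^2}{B(z^2)}\right]2p_v(m,m)e^{-z^2}\,dm\,dz.$$
The weight $2p_v(m,m)e^{-z^2}$ is a probability density under which $z^2$ has mean $1/2$. By (10), the region $z^2\le\Lambda$ contributes at most $(1+o(1))c^2/\Lambda^2$.

For the remaining region, the score of $Y_v$ given $U$ is $-\mathbb E[W|Y_v,U]/\sqrt v$. Thus $\mathbb E\sigma(Y_v)^4\le C/v^2$, and by Cauchy–Schwarz this region contributes at most $Cv^{-1}e^{-\Lambda/2}=o(\Lambda^{-2})$. Consequently, $\Lambda^2\mathcal I(v)\le C$ on $[v_0,1)$, and for each fixed $v$,
$$\limsup\Lambda^2\mathcal I(v)\le\pi^2k^2(1-v)^2.\tag{11}$$

*Step 4: Integration.* Let $D(v)$ be the expected relative entropy of $f_v$ with respect to the unit-variance Gaussian with the same mean. De Bruijn's identity and the Gaussian logarithmic Sobolev inequality [12] state that
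$$D'(v)=-\frac{\mathcal I(v)}{2(1-v)},\qquad D(v)\le\frac{\mathcal I(v)}2.$$
For fixed $v_1<1$, (11) and the reverse Fatou lemma give
$$\limsup\Lambda^2D(v_0)\le\pi^2k^2\left(\int_0^{v_1}\frac{1-v}2\,dv+\frac{(1-v_1)^2}2\right).$$
The right-hand side tends to $\pi^2k^2/4$ as $v_1\to1$.

Finally, $\mathbb E\operatorname{Var}(Y_v|U)=2\mathbb EZ^2=1+O(\epsilon)$, so $D(v_0)=h(W)-h(Y_{v_0}|U)+O(\epsilon)$. Combining this with (6) and (9) proves the upper bound. ∎

### B. Proof of the lower bound

We perturb the Gaussian noise in two opposite ways. Each perturbation changes the conditional variance by about $\pi k/\Lambda$, but their effects on $f_2$ cancel up to relative error $\epsilon$.

Fix $\lambda\in(0,1)$ and $\eta\in(0,1/4)$. For a large parameter $R$, put
$$c=\frac{\pi(1-2\eta)}{(1+\eta)^2},\qquad\delta=\frac c{\log R},\qquad T=\sqrt{R/\log R}.$$
From here on, constants may also depend on $\lambda$ and $\eta$. The following result is proved in the Appendix.

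**Lemma 6.** *For all large $R$, there are entire functions $A_j$, $j=\pm1$, such that:*

(a) *$A_j(-\bar t)=\overline{A_j(t)}$ and $\frac12\sum_jA_j(t)A_j(-t)=1$;*

(b) *$A_j(iy)\ge1/C$ for real $y$;*

(c) *$|A_j(t)-1|\le C(1+\sqrt\delta|t|)^{-1}e^{(1-\eta)(\operatorname{Re}t)^2/2}$ for $|\operatorname{Re}t|\le T$;*

(d) *$|A_j(t)|\le C$ if $|t|^2\le\sqrt R$ and $\delta|\operatorname{Im}t^2|\le1$;*

(e) *$A_j(t)A_j(-t)=1+j\lambda\delta t^2+O(t^4)$ as $t\to0$.*

*Step 1: Positive weights.* For real $y$, define
$$G_j(y)=\int_{-T}^TA_j(\xi-iy)\phi(\xi)\,d\xi.$$
By (a) and (c), this function is real and bounded. We claim that $G_j(y)-A_j(-iy)\to0$ uniformly in $y$ as $R\to\infty$.

If $|y|\ge\delta^{-3/4}$, both terms tend to one by (c). Otherwise, (d) bounds $A_j$ on the disc of radius $\delta^{-1/8}$ about $-iy$. Cauchy's estimate then gives $A_j(\xi-iy)-A_j(-iy)=O(\delta^{1/8}|\xi|)$ for $|\xi|\le\delta^{-1/8}/2$. Larger $\xi$ contribute $o(1)$ by (c). This proves the claim, and (b) gives $1/C\le G_j\le C$.

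*Step 2: Cancellation.* Let $N\sim\mathcal N(0,1/2)$. We show that, uniformly in real $z$,
$$\frac12\sum_j\mathbb E[G_j(N+z)G_j(N-z)]=1+O(e^{-\eta T^2/8}).\tag{12}$$
Write the two integration variables as $\alpha\pm\beta$, where $\alpha,\beta,N$ are independent $\mathcal N(0,1/2)$ variables. Put $\zeta=\alpha-iN$ and $t=\beta-iz$. The $j$-th expectation becomes
$$\mathbb E\left[A_j(\zeta+t)A_j(\zeta-t)\,\mathbf 1\{|\alpha|+|\beta|\le T\}\right].$$
By (c), the integrand is bounded by $Ce^{(1-\eta)(\alpha^2+\beta^2)}$. We may therefore restrict to the event $\{|\zeta|\le T/2,\ |\beta|\le T/2\}$ at a cost of $O(e^{-\eta T^2/8})$.

The law of $\zeta$ is rotation invariant, so the mean value property replaces the integrand on this event by $A_j(t)A_j(-t)$. By (a), the average over $j$ is the probability of the event. This proves (12).

*Step 3: The example.* Define
$$\psi_{j,x}(y)=\phi(y-x)\,G_j\big(\sqrt k\,y-x/\sqrt k\big),\qquad\mu_{j,x}=\int\psi_{j,x}\in[1/C,C].$$
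Let $U=(j,x)$ have density proportional to $\mu_{j,x}^2$ with respect to the product of the uniform law on $\{\pm1\}$ and $\mathcal N(0,s)$. Set $f(y|U)=\psi_{j,x}(y)/\mu_{j,x}$.

In the Gaussian model, given the outputs $m+z$ and $m-z$, the input has law $\mathcal N(km,k/2)$. Hence $f_2(m+z,m-z)/p(m+z,m-z)$ is proportional to the left-hand side of (12), evaluated at $\sqrt k\,z$. Since both densities integrate to one, the pair is $Ce^{-\eta T^2/8}$-admissible. Given small $\epsilon$, choose $R$ so that this quantity equals $\epsilon$. Then $\log R\sim\Lambda$.

*Step 4: The mutual information.* By (b) and (e), $A_j(0)=1$. By (d), $A_j$ is bounded on $|t|\le\delta^{-1/2}$. Together with (a) and (c), this gives, on the strip $|\operatorname{Re}t|\le T$,
$$A_j(t)=1+i\alpha_j\sqrt\delta\,t+\beta_j\delta t^2+O\left(\delta^{3/2}|t|^3e^{(1-\eta)(\operatorname{Re}t)^2/2}\right).$$
The coefficients are real and bounded, and (e) says that $\alpha_j^2+2\beta_j=j\lambda$. Integrating,
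$$G_j(y)=1+\alpha_j\sqrt\delta\,y+\beta_j\delta(1-y^2)+O\left(\delta^{3/2}(1+|y|^3)\right).$$
Let $\sigma_U^2=\operatorname{Var}(Y|U)$. Computing the first two moments of $\psi_{j,x}$ gives, uniformly for $x$ in a compact set,
$$\sigma_U^2=1-k\delta(\alpha_j^2+2\beta_j)+O(\delta^{3/2})=1-jk\lambda\delta+O(\delta^{3/2}).$$

The laws of $x$ are dominated by a fixed multiple of $\mathcal N(0,s)$, so they are tight. Also $\mathbb E\sigma_U^2=1+O(\epsilon)$. The Gaussian maximum entropy bound and the inequality $r-1-\log r\ge0$ now give
$$h(W)-h(Y|U)\ge\tfrac12\mathbb E[\sigma_U^2-1-\log\sigma_U^2]-O(\epsilon)\ge(1-o(1))\frac{k^2\lambda^2\delta^2}4.$$
By (6), $\liminf\Lambda^2\Delta_1(\epsilon)\ge k^2\lambda^2c^2/4$. Letting $\lambda\to1$ and $\eta\to0$ completes the proof of Proposition 5. ∎

## V. Conclusion

For the Gaussian channel with Gaussian input, the diagonal of the two-copy density already gives the best bound to first order in the dimension, provided that the relative precision is subexponential. Superexponential precision removes the first-order gap. In one dimension, the gap vanishes at a doubly logarithmic rate with an explicit constant. We have not determined the limiting gap per dimension when $\log(1/\epsilon)$ is proportional to $n$, or the analogue of Proposition 5 for fixed $n\ge2$.

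## Appendix: Proof of Lemma 6

We first construct an entire function $h$ with only real zeros whose growth matches Proposition 1. We then factor $1\pm h$. Both steps use classical Cauchy-integral methods [13].

### A. The growth profile

On the closed upper half-plane, define
$$\Phi(w)=c\int_0^{1/4}w\,(w/R)^q\,dq=cw\,\frac{1-(w/R)^{1/4}}{\log(R/w)}.$$
Let $V=\operatorname{Im}\Phi$, extended by $V(\bar w)=V(w)$. On the real line, $V\le0$, and $N=\operatorname{Re}\Phi/\pi$ is an increasing bijection of $\mathbb R$. Also $\Phi(w/\delta)\to w$ as $R\to\infty$. Differentiating under the integral gives
$$|\Phi'(w)|\le3\delta\quad\text{for }|w|\le\sqrt R,\qquad|\Phi'(w)|\le C\delta(1+\delta|w|)\quad\text{for all }w.\tag{13}$$

We claim that, for large $R$,
$$V(t^2)+\eta\delta|\operatorname{Im}t^2|\le(1-\eta)(\operatorname{Re}t)^2+C\qquad\text{for }|\operatorname{Re}t|\le T.\tag{14}$$
By symmetry, we may write $t^2=re^{i\theta}$ with $0\le\theta\le\pi$. The case $r\le1$ is immediate, so assume $r>1$. Put $\ell=\log(R/r)$, $\psi=\pi-\theta$, and $\sigma=\sin(\psi/2)=|\operatorname{Re}t|/\sqrt r$. Then
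$$V=cr\int_0^{1/4}e^{-q\ell}\sin((1+q)\theta)\,dq.$$

Suppose first that $\ell\ge\ell_0$, where $\ell_0$ is a large constant. Taylor's formula gives
$$\sin((1+q)\theta)\le2\sigma+q(-\pi+C\sigma)+Cq^2.$$
Since $\delta\le c/\ell$, the left-hand side of (14) is at most
$$cr\left[\frac{2\sigma(1+\eta+C/\ell_0)}\ell-\frac{\pi-C/\ell_0}{\ell^2}\right]\le cr\sigma^2\,\frac{(1+\eta+C/\ell_0)^2}{\pi-C/\ell_0}.$$
By the choice of $c$, this is at most $(1-\eta)r\sigma^2$ once $\ell_0$ is large enough.

Now suppose that $\ell<\ell_0$. Then $\sigma^2\le e^{\ell_0}/\log R$, so $\psi\to0$ uniformly. The quantity $\sin((1+q)\theta)=\sin((1+q)\psi-q\pi)$ is at most $2\psi$ for $q\le\psi$. It is nonpositive for $q\ge\psi$, and at most $-1/4$ for $q\in[1/8,1/4]$.

Let $w_*\ge e^{-\ell_0/4}$ be the least value of $e^{-q\ell}$ on $[1/8,1/4]$. On $[0,\psi]$, this weight is at most $e^{\ell_0/4}w_*$. Thus
$$V\le crw_*\left(2\psi^2e^{\ell_0/4}-\tfrac1{32}\right)\le-r/C.$$
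Since $\delta\to0$, this proves (14).

### B. An entire function with real zeros

Let $e(x)$ be the difference between $N(x)$ and its integer part, rounded toward zero. Thus $|e|<1$ and $xe(x)\ge0$. For $\operatorname{Im}w>0$, set
$$P(w)=\exp\left(-i\Phi(w)+\int_{\mathbb R}\frac{e(x)\,w}{x(x-w)}\,dx\right).$$
By the Plemelj formula, the boundary argument of $P$ is $-\pi(N-e)\in\pi\mathbb Z$. At each point where $N$ is a nonzero integer, $e$ jumps by $-1$, so $P$ vanishes to first order. By reflection, $P$ extends to a real entire function with exactly these zeros, and $P(0)=1$.

The real part of the integral is $\int e(x)\,\partial_x\log|1-w/x|\,dx$. As $|x|$ increases along either half-line, $|1-w/x|$ is decreasing, except that on the half-line where $x\operatorname{Re}w>0$ it eventually increases from $|\operatorname{Im}w|/|w|$ to $1$. Hence
$$|P(w)|\le e^{V(w)}|w|/|\operatorname{Im}w|.$$

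Apply the sub-mean inequality to $\log|P|$ on the circle about $w$ of radius $r_w=1/(\delta(1+\delta|w|))$. By (13), $V$ varies by $O(1)$ on the enclosed disc. The mean of $\log|\operatorname{Im}w'|$ over the circle is at least $\log(r_w/2)$. Therefore, for all $w$,
$$|P(w)|\le C(1+\delta|w|)^2e^{V(w)}.\tag{15}$$

By (13) and (15), the functions $P(w/\delta)$ form a normal family as $R\to\infty$. Every limit is a real entire function that equals one at the origin and is bounded by $C(1+|w|)^2e^{|\operatorname{Im}w|}$. By Hurwitz's theorem, its zeros are simple and are the nonzero multiples of $\pi$. Hadamard's theorem identifies the limit as $\sin(w)/w$.

Now define
$$h(w)=\lambda w\,P(w/\delta)\left(\frac{\sin(\eta w/8)}{\eta w/8}\right)^8.$$
This is a real entire function with only real zeros, $h(0)=0$, and $h'(0)=\lambda$. By (15),
$$|h(w)|\le C(1+|w|)^{-5}\exp\left(V(w/\delta)+\eta|\operatorname{Im}w|\right).\tag{16}$$
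The decay in (16) and the local convergence of $P$ show that $|h|\le(1+\lambda)/2<1$ on $\mathbb R$ for large $R$. Cauchy's estimate on discs of radius $1/(1+|w|)$, together with (13), gives $|h'(w)|\le C(1+|w|)^{-4}$ on $\mathbb R$.

### C. Factorization

Fix $j=\pm1$. Let $E$ be an analytic square root of $-jh$ in the upper half-plane. Define a function $Q$ off the cross $\Gamma=\mathbb R\cup i\mathbb R$ as follows:

- in the first quadrant, $Q(\tau)=1+E(\tau^2)$;
- in the third quadrant, $Q(\tau)=1-E(\tau^2)$;
- in the other two quadrants, $Q(\tau)=\overline{Q(-\bar\tau)}$.

Then $Q(\tau)Q(-\tau)=1+jh(\tau^2)$.

The boundary values of $Q$ on $\Gamma$ satisfy $|Q-1|\le\sqrt{(1+\lambda)/2}<1$, so their principal logarithms are defined. These logarithms vanish at the origin and are $O((1+|\tau|)^{-5})$. They are also Hölder continuous of order $1/2$, with local constant $O((1+|\tau|)^{-3})$. This follows from the bound on $h'$, because $E$ has constant argument between consecutive real zeros of $h$.

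Let $\mathcal C$ be the Cauchy integral over $\Gamma$ of the jump of $\log Q$. The Plemelj–Privalov theorem [13] says that the Cauchy integral of a Hölder function on a line extends continuously to each side, with that function as its jump. Apply it to each of the four rays, extending the jump by zero to the whole line. Then $\mathcal C$ has the same jumps as $\log Q$. Splitting the integral at distance $|\tau|/2$ from $\tau$ and using the decay above gives $|\mathcal C(\tau)|\le C/(1+|\tau|)$.

The function $a_j=Qe^{-\mathcal C}$ is continuous across $\Gamma$ and is therefore entire. The functions $\mathcal C(\tau)+\mathcal C(-\tau)$ and $\mathcal C(\tau)-\overline{\mathcal C(-\bar\tau)}$ have no jumps and vanish at infinity, so both are zero. Consequently,
$$a_j(\tau)a_j(-\tau)=1+jh(\tau^2),\qquad a_j(-\bar\tau)=\overline{a_j(\tau)},$$
$$|a_j(\tau)-1|\le C|h(\tau^2)|^{1/2}+\frac C{1+|\tau|}.\tag{17}$$

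Set $A_j(t)=a_j(\sqrt\delta\,t)$. The two identities give (a) and (e). On the imaginary axis, $a_j$ is real, is bounded away from zero, and tends to one, which gives (b). Property (c) follows from (14), (16), and (17). Finally, (13) gives $V(w)\le3\delta|\operatorname{Im}w|$ for $|w|\le\sqrt R$, so (d) follows from (16) and (17). ∎
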